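# A Short Proof of Target Reachability for Chain Policies in Hamiltonian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain policy applies a stored control segment when the state lies in one of finitely many balls, and applies no input otherwise. Ouyang, Liu and Mallada gave three conditions under which such a policy steers almost every initial state of a Hamiltonian system to a target. We prove their theorem in two short steps: no ball is used twice, and the closure of the final uncontrolled orbit contains an ergodic component. The proof needs no ergodic decomposition and no exceptional sets. We also show that the three conditions, as printed, cannot hold together. Our argument does not rely on this. It works under a weaker, satisfiable covering condition and gives reachability from every initial state in uniformly bounded time.

## I. Introduction

A conservative system can often be steered with little actuation, because its free motion does much of the transport. Mezić [1] and Vaidya and Mezić [2] developed this idea through the ergodic partition of the drift. Kryzhevich and Stepanov [3] showed that, for a nonwandering drift on a compact manifold, controllability follows from a bracket condition near the minimal sets alone.

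Ouyang, Liu and Mallada [4] combine recurrence with the data-driven chain policies of Siegelmann and Mallada [5]. Their main result [4, Theorem 2] asserts reachability from almost every initial state. Its proof, the only one we know, uses the ergodic decomposition and the density of typical orbits, first for returns to the controlled region and then for arrival at the target. It must then carry the exceptional null sets through the successive controls.

We examine only what happens after the last control. The proof uses Grönwall's inequality and the existence of one ergodic measure on a compact invariant set [6]. Three of the five assumptions of [4] are not needed, and there are no exceptional initial states.

The ingredients have precedents. The Grönwall estimate is that of [4, proof of Theorem 2, Step 1]. We rederive it and observe that it prevents any ball from being used twice, much as patches are visited in a fixed order in the feedbacks of Ancona and Bressan [7]. Finding a recurrent set in the closure of an orbit is classical. Its closest use in control is [3, Lemma 2.5], which also gives a uniform visiting time.

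Section II fixes the setting. Section III-A contains the whole proof, and the rest of Section III examines the hypotheses and bounds the arrival time. Section IV gives examples and Section V concludes. The Appendix treats a weaker reading of the term "ergodic component."

*Notation:* $\mathcal B_r(x)$ is the closed Euclidean ball with center $x$ and radius $r$, and $\overline S$ is the closure of $S$. We write $\operatorname{int}(S)$ for the interior of $S\cap\mathcal X$ relative to the state space $\mathcal X$. Compared with the Euclidean interior, this only weakens the hypotheses below.

## II. Preliminaries and Problem Formulation

### A. Hamiltonian System

On a compact set $\mathcal X\subset\mathbb R^n$, consider
$$\dot x=f(x,u)=J(x)\nabla H(x)+G(x)u,\tag{1}$$
where $H$ is $C^1$, $J(x)$ is skew-symmetric, and inputs are piecewise continuous with values in a compact set $U$. The solution from $x$ is $\phi(t,x,u)$. As in [4], the trajectories under consideration are understood to remain in $\mathcal X$.

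**Assumption 1 (Lipschitz Energy).** $H$ is $L_H$-Lipschitz on $\mathcal X$.

**Assumption 2 (Lipschitz Dynamics).** $f(\cdot,u)$ is $L$-Lipschitz on $\mathcal X$ for every $u\in U$.

Assumption 1 is the form in which [4] uses its bound $\|\nabla H\|\le L_H$; see also Remark 1. By skew-symmetry, $H$ is constant under zero input. Hence a zero-input orbit stays in one *energy layer* $\Sigma_E:=\{x\in\mathcal X:H(x)=E\}$.

### B. Target Reachability Problem

Let $S_0,S_{\rm tgt}\subseteq\mathcal X$ be nonempty and compact, with $S_{\rm tgt}$ connected. The task is to bring the states of $S_0$ to $S_{\rm tgt}$ in finite time.

**Definition 1 (Energy Distance).** Write the *target band* $H(S_{\rm tgt})$ as $[H_+^\star-H_-^\star,\,H_+^\star+H_-^\star]$, and set
$$\Delta H(x):=|H(x)-H_+^\star|-H_-^\star,$$
$$c:=\sup_{S_0}\Delta H,\qquad X_c:=\{x\in\mathcal X:\Delta H(x)\le c\}.$$

Like $H$, the function $\Delta H$ is $L_H$-Lipschitz and constant under zero input.

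### C. Recurrence on Energy Layers

A set $A$ is *forward invariant* if $\phi(t,A,0)\subseteq A$ for all $t\ge0$. A Borel probability measure preserved by the zero-input flow is *ergodic* if every forward invariant Borel set has measure $0$ or $1$.

**Definition 2 (Ergodic Component).** An ergodic component is the support of an ergodic measure on an energy layer.

These are the sets $K_\alpha^E$ of [4], where they are obtained by decomposing an arbitrary invariant measure on $\Sigma_E$. We need one classical fact.

**Theorem 1 (Krylov–Bogolyubov [6]).** *Every nonempty compact forward invariant set $M\subseteq\Sigma_E$ carries an ergodic measure, and so contains an ergodic component.*

For completeness, a weak limit of time averages along any orbit in $M$ is invariant. The invariant probability measures on $M$ thus form a nonempty compact convex set, which has an extreme point. That point is ergodic, since otherwise conditioning on a forward invariant set and on its complement would split it.

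### D. Chain Policies

**Definition 3 (Assignment Set).** An assignment set is a finite family $\mathcal K=\{(x_i,r_i,u_i)\}_{i=1}^N$ of centers $x_i\in\mathcal X$, radii $r_i>0$ and control segments $u_i:(0,\tau_i]\to U$ with $\tau_i>0$. Its support is $\operatorname{Supp}(\mathcal K):=\bigcup_i\mathcal B_{r_i}(x_i)$.

**Definition 4 (Chain Policy).** At a state in $\operatorname{Supp}(\mathcal K)$, the policy $\pi_{\mathcal K}$ selects a ball containing the state and runs its segment to the end. At any other state it *coasts*: it applies zero input until the state enters $\operatorname{Supp}(\mathcal K)$, or forever if this never happens. The rule is then repeated.

In [4] the selected ball minimizes $\|x-x_i\|/r_i$. Any selection will do here. The sampled execution of [4, Remark 2], which tests for entry only every $\tau_0$ time units, is covered in Sections III-B and III-C.

## III. Reachability in Hamiltonian Systems

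### A. Target Reachability via Chain Policies

The following is [4, Theorem 2] with its Assumptions 3–5 removed.

**Theorem 2 (Target Reachability).** *Under Assumptions 1 and 2, suppose that $\mathcal K$ satisfies these conditions.*

1. ***Local energy decrease:*** *for some $v_0>0$ and all $i$,*
$$\Delta H(\phi(\tau_i,x_i,u_i))+v_0\tau_i+L_Hr_ie^{L\tau_i}\le\Delta H(x_i)-L_Hr_i.$$
2. ***Energy coverage:*** *$H(x)\in H(\operatorname{Supp}(\mathcal K))$ for all $x\in X_c$.*
3. ***Ergodic coverage:*** *if $E\in H(\operatorname{Supp}(\mathcal K))$, every ergodic component in $\Sigma_E$ meets $\operatorname{int}(\operatorname{Supp}(\mathcal K))$.*

*Then $\pi_{\mathcal K}$ brings almost every $x_0\in S_0$ to $S_{\rm tgt}$ in finite time.*

Conditions 2 and 3 imply that every ergodic component in $X_c$ meets $\operatorname{int}(\operatorname{Supp}(\mathcal K))$. Theorem 2 is therefore a special case of the next result.

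**Theorem 3 (Reachability from Every Initial State).** *Under Assumptions 1 and 2, suppose that $\mathcal K$ satisfies Condition 1 and*

> **(C)** *every ergodic component in $X_c$ meets $W:=\operatorname{int}(\operatorname{Supp}(\mathcal K)\cup S_{\rm tgt})$.*

*Then $\pi_{\mathcal K}$ brings every $x_0\in S_0$ to $S_{\rm tgt}$ in finite time.*

*Proof.* **Step 1: No ball is used twice.** Let $y,z\in\mathcal B_{r_i}(x_i)\cap\mathcal X$. By Grönwall's inequality, $\|\phi(\tau_i,y,u_i)-\phi(\tau_i,x_i,u_i)\|\le r_ie^{L\tau_i}$. Assumption 1 and Condition 1 then give
$$
\begin{aligned}
\Delta H(\phi(\tau_i,y,u_i))&\le\Delta H(\phi(\tau_i,x_i,u_i))+L_Hr_ie^{L\tau_i}\\
&<\Delta H(x_i)-L_Hr_i\;\le\;\Delta H(z).
\end{aligned}\tag{2}
$$
So each segment ends with $\Delta H$ below every value it takes on that segment's ball. Coasting preserves $\Delta H$, and every later segment lowers it further. Hence the ball is never selected again.

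**Step 2: The last orbit meets the target.** After at most $N$ segments, the trajectory coasts forever along a zero-input orbit $O\subseteq X_c$ that avoids $\operatorname{Supp}(\mathcal K)$. Its closure $\overline O$ is compact and forward invariant, and lies in one energy layer. By Theorem 1 it contains an ergodic component, so by (C) it meets $W$. Since $W$ is open, $O$ itself meets $W$. Since $O$ avoids $\operatorname{Supp}(\mathcal K)$, it meets $S_{\rm tgt}$. ∎

**Remark 1 (Gradient Bound).** The bound $\|\nabla H\|\le L_H$ gives Assumption 1 when $\mathcal X$ is convex. It also gives (2) for nonconvex $\mathcal X$ if the balls lie in $\mathcal X$. Integrate $\nabla H$ along the line segment $[x_i,z]$ and along the image of $[x_i,y]$ under $\phi(\tau_i,\cdot,u_i)$. These curves have lengths at most $r_i$ and $r_ie^{L\tau_i}$.

**Remark 2 (Sharpness).** If an ergodic component misses $\operatorname{Supp}(\mathcal K)\cup S_{\rm tgt}$, a trajectory starting on it coasts there forever. Thus (C), without the interior, is necessary for reachability from all of $X_c$.

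### B. Feasibility of the Hypotheses

Replacing Conditions 2 and 3 by (C) also removes a defect of the original statement.

**Proposition 1 (Incompatibility).** *Under Assumptions 1 and 2, no assignment set satisfies all of Conditions 1–3.*

*Proof.* The layer $\Sigma_{H_+^\star}$ is nonempty because $S_{\rm tgt}$ is connected. On it, $\Delta H$ takes its least possible value $-H_-^\star\le c$. By Conditions 2 and 3, some point $y$ of this layer lies in a ball of $\mathcal K$. Then (2) with $z=y$ produces a value of $\Delta H$ below $-H_-^\star$, which is impossible. ∎

Consequently Theorem 2, as printed, also holds vacuously. This is so for sampled execution, for any meaning of "almost every," and for any choice of the invariant measures whose components are counted. The substantive statement is Theorem 3, whose hypotheses can be met (Section IV-A).

The strategy described in [4] is to control outside the target band and coast inside it. It corresponds to the following statement.

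**Corollary 1 (Coverage Outside the Band).** *Under Assumptions 1 and 2, impose Condition 1, and impose Conditions 2 and 3 only for energies outside the target band.*

1. *If every ergodic component in the band meets $W$, every trajectory from $S_0$ reaches $S_{\rm tgt}$.*
2. *If every ergodic component in the band meets $S_{\rm tgt}$, as in [4, Assumption 3], every trajectory from $S_0$ comes arbitrarily close to $S_{\rm tgt}$.*

*Proof.* In the first case (C) holds. In the second, the component found in Step 2 misses $\operatorname{int}(\operatorname{Supp}(\mathcal K))$, because $O$ does. It therefore lies in the band, and so $\overline O$ meets $S_{\rm tgt}$. ∎

Section IV-B shows that the second conclusion cannot be improved to exact arrival, even almost everywhere.

### C. Finite Time Reachability

The time bound of [4, Theorem 4] assumes uniformly bounded hitting times. Under (C), a uniform bound follows from compactness.

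**Corollary 2 (Uniform Arrival Time).** *Under the hypotheses of Theorem 3, there are $T_*,\delta>0$ such that every $x_0\in S_0$ reaches $S_{\rm tgt}$ by time*
$$\sum_{i=1}^N\tau_i+(N+1)T_*.$$
*The same holds for sampled execution with any period $\tau_0\le\delta$.*

*Proof.* As in Step 2, the zero-input orbit of each $x\in X_c$ meets $W$. By continuity, all orbits starting near $x$ lie in $W$ during a common time interval of positive length. Finitely many such neighborhoods cover $X_c$. This gives $T_*$ and $\delta$ such that every zero-input orbit from $X_c$ lies in $W$ during a closed subinterval of $[0,T_*]$ of length $\delta$. If $\tau_0\le\delta$, this subinterval contains a sampling instant.

Under either execution, then, a coasting phase ends or reaches the target within time $T_*$. Step 1 applies to both executions and allows at most $N$ segments and $N+1$ coasting phases. ∎

## IV. Examples

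### A. Spring-Mass

We verify the hypotheses of Theorem 3 on the first benchmark of [4]. Let
$$\dot q=p,\qquad\dot p=-q+u,\qquad|u|\le20,\qquad H=\tfrac12(q^2+p^2).$$
Take $\mathcal X=\mathcal B_3(0)$, $S_0=\mathcal B_2(0)$ and $S_{\rm tgt}=\mathcal B_{0.1}(0)$. Then $L=1$, $L_H=3$, $H_+^\star=0.0025$ and $X_c=S_0$.

For $a\in[0.1,2]$, use the center $(0,a)$, the radius $r=a^2/40$, and the constant input $-10a$ for time $\tau=0.02$. Trajectories from this ball have norm at most $2.5$ during the segment. From the center, $H$ drops by
$$10a^2\bigl(\sin\tau-10(1-\cos\tau)\bigr)\in(0.17a^2,\,0.18a^2).$$
The final energy exceeds $0.32a^2>H_+^\star$, so $\Delta H$ drops by the same amount. Since $L_Hr(1+e^{L\tau})<0.16a^2$, Condition 1 holds with $v_0=10^{-3}$.

Choose finitely many of these balls whose interiors cover $\{0\}\times[0.1,2]$. The ergodic components in $X_c$ are the origin and the circles about it of radius at most $2$. Each lies in $\operatorname{int}(S_{\rm tgt})$ or crosses $\{0\}\times[0.1,2]$, so (C) holds.

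### B. Two Oscillators

Let $H=\frac12(q_1^2+p_1^2)+\frac{\sqrt2}{2}(q_2^2+p_2^2)$ with the canonical $J$. Take $\mathcal X=S_0=\{H\le1\}$ and $S_{\rm tgt}=\mathcal X\cap\{p_1=p_2=0\}$. Every ergodic component is a product of two circles, possibly of radius zero, and meets the target. All energies lie in the band, so Corollary 1(2) applies with $\mathcal K$ empty.

The states that actually reach the target lie in a smooth image of the three-dimensional set $\mathbb R\times S_{\rm tgt}$. They therefore form a null set in $\mathbb R^4$.

## V. Conclusions and Future Work

Target reachability for chain policies follows from the finiteness of the control sequence and the existence of an ergodic measure in the closure of the last orbit. This proves [4, Theorem 2] together with a satisfiable version that holds for every initial state. We have not treated the separate sample complexity bound [4, Theorem 3]. Its proof proceeds through Conditions 1–3, so Proposition 1 suggests rederiving it from (C).

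## References

[1] I. Mezić, "Controllability of Hamiltonian systems with drift: Action-angle variables and ergodic partition," in *IEEE Conference on Decision and Control*, 2003.

[2] U. Vaidya and I. Mezić, "Controllability for a class of area-preserving twist maps," *Physica D*, vol. 189, pp. 234–246, 2004.

[3] S. Kryzhevich and E. Stepanov, "Minimal points and non-holonomic controllability on compact manifolds," arXiv:2509.24084, 2025.

[4] Z. Ouyang, J. Liu, and E. Mallada, "Symplectic inductive bias for data-driven target reachability in Hamiltonian systems," arXiv:2604.17213, 2026.

[5] R. Siegelmann and E. Mallada, "Data-driven practical stabilization of nonlinear systems via chain policies: Sample complexity and incremental learning," arXiv:2510.03982, 2025.

[6] N. Kryloff and N. Bogoliouboff, "La théorie générale de la mesure dans son application à l'étude des systèmes dynamiques de la mécanique non linéaire," *Annals of Mathematics*, vol. 38, pp. 65–113, 1937.

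[7] F. Ancona and A. Bressan, "Patchy vector fields and asymptotic stabilization," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 4, pp. 445–471, 1999.

## Appendix: Components of a Single Invariant Measure

Nothing above depends on this appendix. One may wish to count only the components of one preferred measure, such as Liouville measure. Let $m=\int\mu_\alpha\,d\nu(\alpha)$ be a probability measure on $X_c$, with each $\mu_\alpha$ ergodic, and suppose that $m$-null subsets of $X_c$ are Lebesgue null. Condition (C) then weakens to

> **(C′)** $W$ meets $\operatorname{supp}\mu_\alpha$ for $\nu$-almost every $\alpha$.

We show that (C′) does not imply almost-everywhere reachability, but does so after almost any small enlargement of the radii.

### A. A Counterexample

Write $x=(\xi_1,\xi_2,\xi_3)$, and let
$$\mathcal X=S_0=\{\xi_1^2+\xi_2^2\le16,\ |\xi_3|\le6\},\qquad S_{\rm tgt}=\mathcal X\cap\{\xi_2\ge0\},\qquad H=\xi_3.$$
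With $w(x)=(\|x\|^2-1)(-\xi_2,\xi_1,0)$ and $x_1=(0,-2,4)$, take
$$\dot x=(1-u)\,w(x)-u\,x_1/\tau,\qquad u\in[0,1].$$
This has the form (1) with $J=we_3^\top-e_3w^\top$, where $e_3=(0,0,1)$, and $L$ does not depend on $\tau$.

Use the single ball $\mathcal B_1(x_1)$ with $u_1\equiv1$ on $(0,\tau]$. This segment translates the state by $-x_1$. Condition 1 reads $v_0\tau+e^{L\tau}\le3$, which holds for small $\tau$. Normalized volume is invariant and decomposes into uniform measures on horizontal circles, so (C′) holds.

Let $d$ be a unit vector with $d_1,d_2<0$. At $y=x_1+d$ we have $w(y)\cdot d=2(\|y\|^2-1)d_1<0$, so the flow enters the ball transversally. Hence a nonempty open set of nearby states first meets the ball at such points. Each is then carried, within $\{\xi_2<0\}$, to the corresponding $d$. This is an equilibrium outside both the ball and the target, so these states never arrive.

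The example also shows that continuity of the flow does not suffice to transfer null sets, as is argued at the end of the proof in [4]. Coasting to a ball can collapse an open set onto a sphere.

### B. Generic Radii

**Proposition 2 (Almost-Everywhere Reachability).** *Suppose that Assumptions 1 and 2, Condition 1 and (C′) hold. There is $\eta>0$ such that, for almost every $\rho\in\prod_i[r_i,r_i+\eta]$, the policy with radii $\rho$ brings Lebesgue-almost every $x_0\in S_0$ to $S_{\rm tgt}$.*

*Proof.* Choose $\eta$ with $L_H\eta(1+e^{L\tau_i})<v_0\tau_i$ for all $i$. Then (2) holds for the enlarged balls, and none is used twice.

**Step 1: Failing trajectories end in a null set.** Let $Z$ consist of the points of $X_c$ whose zero-input orbit avoids $W$, where $W$ is formed with the original radii. This set is closed, forward invariant and disjoint from $W$. For almost every $\alpha$ we have $\mu_\alpha(W)>0$, so ergodicity gives $\mu_\alpha(Z)=0$. Thus $Z$ is Lebesgue null. A trajectory that misses the target is in $Z$ after its last segment, or from the start if it uses none.

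**Step 2: One stage pulls null sets back to null sets.** Let $F_i(x,s)$ be the result of coasting from $x$ until first meeting $\mathcal B_s(x_i)$ and then applying $u_i$. This partially defined map is Borel, since the entry time is lower semicontinuous.

Let $A$ be a Borel null set. Grönwall's inequality in both time directions shows that fixed-time solution maps are bi-Lipschitz. Hence $A':=\{y:\phi(\tau_i,y,u_i)\in A\}$ is null, as is its preimage under each $\phi(t,\cdot,0)$. By Fubini's theorem, almost every $x$ lies outside $A'$ and has a null set of times
$$I_x:=\{t\ge0:\phi(t,x,0)\in A'\}.$$
For such $x$, the relation $F_i(x,s)\in A$ forces a positive entry time $t\in I_x$, and so $s=\|\phi(t,x,0)-x_i\|$. These values of $s$ lie in a Lipschitz image of $I_x$, which is null. Therefore $F_i^{-1}(A)$ is null in $\mathcal X\times\mathbb R$.

**Step 3: Composition.** We may assume that $S_0$ has positive volume. Draw $x_0,\rho_1,\dots,\rho_N$ independently and uniformly. Fix distinct indices $i_1,\dots,i_k$, with $k\ge0$. Set $z_0=x_0$ and $z_j=F_{i_j}(z_{j-1},\rho_{i_j})$ wherever this is defined.

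Because the indices are distinct, $z_{j-1}$ is independent of $\rho_{i_j}$. By Step 2 and induction, $z_j$ lies in any given null set with probability zero. In particular, the event $z_k\in Z$ has probability zero. There are finitely many index sequences, so by Step 1 failure has probability zero. Fubini's theorem gives the claim. ∎
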